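# Active Exploration of Unstable Dynamical Systems: The Price of Compounding Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Errors in a learned dynamics model compound along a rollout. If a system can stretch perturbations by a factor $L>1$ per step, general guarantees for horizon $T$ require exponentially many episodes, unless process noise masks the model error. Is this price unavoidable? We answer this question for deterministic systems observed through noisy sensors. For every analytic model with $p$ unknown parameters and bounded states, active exploration learns to predict all trajectories, under all inputs, to accuracy $\epsilon$ from

$$4^{(1+o(1))\sqrt{pT\log_2L+\log_2^2(1/\epsilon)}}$$

episodes. The learned model solves all Lipschitz downstream tasks zero-shot. No stability, controllability or identifiability is assumed. We prove a matching lower bound, including the base 4, which holds for quadratic systems and a single known task. We also show that exponential cost returns if exploration is passive, if the dynamics have only finitely many derivatives, or if arbitrary bounded process noise is added.

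## 1 Introduction

A dynamics model that is accurate under every input can be reused for any control task. Sukhija et al. (2023) asked how an agent should drive an unknown nonlinear system to obtain such a model. Their algorithm, OpAx, steers towards transitions whose one-step prediction is uncertain. Its guarantee is polynomial in the horizon $T$ under Gaussian process noise, because a small model error then barely changes the law of the next state (Kakade et al., 2020).

Without Gaussian process noise, their bound is exponential in $T$. Such factors appear throughout model-based reinforcement learning (Asadi et al., 2018; Curi et al., 2020; Treven et al., 2023; Ganguly et al., 2026). After $N$ episodes, one-step errors are of order $N^{-1/2}$, and a system that expands by $L$ per step can multiply them by $L^T$. This suggests that $L^{2T}/\epsilon^2$ episodes are needed. We therefore ask: *how many episodes does compounding error really cost?*

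We study deterministic dynamics with noisy state measurements. This is the output-error setting of system identification, used for active learning by Buisson-Fenet et al. (2020). Compared with the setting of OpAx, the noise sits in the sensor, so it obscures the state without smoothing the dynamics.

Two effects compete in this setting. Instability helps the learner, since it magnifies small parameter errors until the sensor sees them. However, the system can also perform nonlinear operations on deviations that are too small to see, and magnify only the result. We determine the balance between these effects.

**Contributions.** Let

$$Q=\sqrt{pT\log_2L+\log_2^2(1/\epsilon)}. \tag{1}$$

We give an algorithm, *Progressive Exploration* (ProEx), that learns any analytic $p$-parameter system from $4^{Q+O(Q^{1/3})}$ episodes (Theorem 1). In the worst case, every algorithm needs $4^{Q-O(Q^{1/2})}$ episodes (Theorem 2). The logarithm of the sample complexity thus grows like $\sqrt T$, and we identify its leading constant. For fixed $T$ and small $\epsilon$, the formula gives the usual exponent in $\epsilon^{-2}$. To our knowledge, no subexponential upper bound was known for this class. Theorems 3–5 show that adaptivity, smoothness and determinism each matter.

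## 2 Problem Setting

The system and its sensor are

$$x_{t+1}=f_t(\theta^*,x_t,u_t),\qquad y_{t+1}=x_{t+1}+v_{t+1},\qquad 0\le t<T. \tag{2}$$

States lie in $\mathbb R^{d_x}$ and inputs lie in an arbitrary set $\mathcal U$. The maps $f_t$ and the initial state $x_0$ are known. The parameter $\theta^*\in\Theta=[-1,1]^p$ is unknown. An initial condition that depends on $\theta^*$, or that the learner selects, can be encoded in $f_0$.

In each of $N$ episodes, the learner starts from $x_0$, chooses inputs and observes $y_1,\dots,y_T$. We write $x_t(\theta,\mathbf u)$ for the state produced by $\theta$ and $\mathbf u\in\mathcal U^T$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced operator norms.

**Definition 1 (Accurate model).** A predictor $\hat x$ is *$\epsilon$-accurate* if

$$\|\hat x_t(\mathbf u)-x_t(\theta^*,\mathbf u)\|\le\epsilon\qquad\text{for all }\mathbf u\in\mathcal U^T,\ t\le T.$$

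Consider any cost that is 1-Lipschitz in the state trajectory, such as a time average of 1-Lipschitz running costs. An input sequence that minimizes this cost under an $\epsilon$-accurate model is $2\epsilon$-optimal on the true system. The comparison includes feedback policies, since every run of such a policy produces some input sequence. One accurate model therefore solves all these tasks simultaneously.

### 2.1 Assumptions

**Assumption 1 (Bounded states and expansion).** A set $\mathcal X$ of diameter at most 1 contains all states $x_t(\theta,\mathbf u)$. For some $L>1$, we have $\|\partial_xf_t\|\le L$ on $\Theta\times\mathcal X\times\mathcal U$.

The value of the diameter is a choice of units. Chaotic systems are allowed. For $K\ge2$, define

$$\Omega_K=\{(\theta,h)\in\mathbb C^p\times\mathbb C^{d_x}:\operatorname{dist}(\theta,\Theta)\le1/K,\ \|h\|\le1/K\}.$$

**Assumption 2 (Analyticity).** For all $t$, $x\in\mathcal X$ and $u\in\mathcal U$, the map $(\theta,h)\mapsto f_t(\theta,x+h,u)$ extends holomorphically to a neighbourhood of $\Omega_K$ and is bounded by $K$ on $\Omega_K$.

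Every real-analytic model with compact state and input sets satisfies this for some $K$. Examples include polynomial and trigonometric models, kernels with finitely many analytic features, and tanh networks with bounded weights. The dependence on $\theta$ may be nonlinear. Since the assumption is local, time dependence can be removed for $K>2$ by adding a binary counter to the state.

**Assumption 3 (Sensor noise).** Conditionally on the past, $\mathbb E\exp\langle a,v_t\rangle\le\exp(\sigma^2\|a\|_2^2/2)$ for every $a\in\mathbb R^{d_x}$.

Constants in $O(\cdot)$ depend only on $p,L,K,\sigma$, unless stated otherwise.

## 3 Progressive Exploration

ProEx keeps an ensemble of parameters that fit the observed trajectories. It makes this ensemble agree on the first state, then on the second, and so on.

### 3.1 Trajectory Confidence Sets

Put $\xi=(4NTd_x)^{-1/2}$. Choose a grid $\hat\Theta\subset\Theta$ with covering radius at most $\xi(2K^2)^{-T}$ and at most $(2(2K^2)^T/\xi)^p$ points. Define

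$$\mathcal L_n(\theta)=\sum_{i\le n}\sum_{t=1}^T\|y_{i,t}-x_t(\theta,\mathbf u_i)\|_2^2,\qquad \beta=1+8\sigma^2\ln(|\hat\Theta|/\delta).$$

This loss scores full rollouts from $x_0$, so it uses the magnification that instability provides.

### 3.2 Exploration Objective

The disagreement of an ensemble $S$ at time $t$ is

$$W_t(\mathbf u;S)=\max_{\theta,\theta'\in S}\|x_t(\theta,\mathbf u)-x_t(\theta',\mathbf u)\|.$$

> **ProEx: Progressive Exploration**
>
> Set $S=\hat\Theta$ and $M=\lfloor N/T\rfloor$. For each stage $t=1,\dots,T$, repeat $M$ times:
>
> 1. Choose $\mathbf u$ with $W_t(\mathbf u;S)\ge\frac12\sup_{\mathbf u'}W_t(\mathbf u';S)$.
> 2. Run $\mathbf u$ for one episode. Let $n$ be the number of episodes so far.
> 3. Delete every $\theta\in S$ with $\mathcal L_n(\theta)>\min_{\hat\Theta}\mathcal L_n+\beta$.
>
> Return any member of $S$. If $S$ ever becomes empty, return an arbitrary parameter.

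The algorithm uses neither $L$ nor $\epsilon$. We count episodes and make no claim of computational efficiency.

## 4 Theoretical Results

The central fact is that *parameters whose trajectories have stayed close so far make predictions that are nearly low-degree polynomials of the parameter*. Proofs are in Appendix A.

The degree of a polynomial means its largest degree in any one variable. For a function $g$ on a finite set $S\subset\Theta$, let $\|g\|_S=\max_{\theta\in S}\|g(\theta)\|$. Let $\mathcal E_S(g,n)$ be the minimum of $\|g-P\|_S$ over polynomial maps $P$ of degree at most $n$.

**Lemma 1 (Close trajectories have low degree).** Let $S\subset\Theta$ be finite and $\tau\le T$. For $t<\tau$, let $G_t$ be a $\mathbb C^{d_x}$-valued map that is holomorphic near $\Omega_K$, real on real arguments and bounded by $2K$ on $\Omega_K$. Suppose $\|\partial_hG_t(\theta,0)\|\le L$ on $S$. Define $e_0=0$ and $e_{t+1}(\theta)=G_t(\theta,e_t(\theta))$. Suppose that $q_0\ge\dots\ge q_\tau>0$ and

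$$\|e_t\|_S\le\eta_t:=\frac{2^{-q_t}}{64K^3T}\qquad(t<\tau). \tag{3}$$

Put $C_0=p(2K+2)^p$ and

$$\ell=\log_2(L+1/T),\qquad \log_2\nu_t=\sum_{s<t}\frac{\ell}{q_s},\qquad D=2K\big(q_0+\ln(8KC_0T)\big).$$

Then, for all $t\le\tau$ and all real $n\ge\nu_t$,

$$\mathcal E_S(e_t,\,tDn)\le(\nu_t/n)^{q_t}. \tag{4}$$

The set $S$ needs no geometric regularity. The approximating space depends only on the degree, so it is the same for every input sequence. Each stage of ProEx is therefore approximately a linear experiment design problem.

**Upper bound.** The lemma explains formula (1). A product of two deviations of size $2^{-q}$ has size $2^{-2q}$ and needs $q/\log_2L$ steps to grow back. The effective degree $\nu$ can double only once in that time. Resolving a space of dimension $\nu^p$ to accuracy $2^{-q}$ costs about $\nu^p4^q$ episodes. At a fixed budget, each doubling therefore lowers $q$ by $p/2$, so $q^2$ falls by $p\log_2L$ per step. To finish at $\log_2(1/\epsilon)$, we must start at $Q$.

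**Theorem 1.** Let Assumptions 1–3 hold and let $\epsilon,\delta\in(0,1/2]$. There is a constant $C=C(p,L,K,\sigma)$ such that, whenever

$$N\ge4^{\,Q+CQ^{1/3}}\ln(2d_x/\delta),$$

ProEx returns an $\epsilon$-accurate model with probability at least $1-\delta$.

The state dimension enters logarithmically, and the input set does not enter at all.

**Lower bound.** Some systems attain the growth described above. All our lower bounds use independent $\mathcal N(0,\sigma^2I)$ sensor noise. The *terminal task* is to maximize the first coordinate of $x_T$.

**Theorem 2.** Fix $p\ge1$, $L>1$, $K\ge4L$ and $\sigma>0$. For every $T$ and $\epsilon\le1/64$, there is a model satisfying Assumptions 1–3 with the following properties.

- It has $d_x\le p+1$, and every $f_t$ is a polynomial of total degree at most two that is affine in $\theta$.
- Any algorithm that, for every $\theta^*$, finds a $4\epsilon$-optimal input for the terminal task with probability at least $3/4$ needs
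$$N\ge4^{\,Q-O(\sqrt Q)}.$$

The same bound holds for finding an $\epsilon$-accurate predictor.

Fix $d_x\ge p+1$ and $\delta=1/4$. Together, the two theorems show that the worst-case sample complexity $N^*$ satisfies

$$\boxed{\ \log_4N^*=Q+O(\sqrt Q).\ }$$

To this order, learning a model for all tasks costs the same as solving one known task.

## 5 Necessity of the Assumptions

The results of this section are proved in Appendix B. In each, $T\to\infty$ with all other parameters fixed, $K\ge4L$ and $\epsilon\le1/64$.

**Must exploration be active?** Random excitation, and every other design chosen in advance, can be exponentially slow.

**Theorem 3.** There is a scalar one-parameter model satisfying Assumptions 1–3 with the following property. If the inputs are chosen independently of the observations, then $\epsilon$-accuracy with probability $3/4$ for every $\theta^*$ requires $L^{(2/3-o(1))T}$ episodes.

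**Must the dynamics be analytic?** Call a model $C^r$ if Assumption 2 is replaced by the following condition: on the real part of $\Omega_K$, the same maps have continuous derivatives of orders $0,\dots,r$, each bounded by $K$ as a multilinear map.

**Theorem 4.** For every integer $r\ge1$, some $C^r$ models require $L^{(p/r-o(1))T}$ episodes. Conversely, let $r\ge p+2$ and $\gamma>2(p+2)/r$. For all large $T$ and every $C^r$ model, ProEx with $N=\lceil L^{\gamma T}\rceil$ is $\epsilon$-accurate with probability at least $1-\delta$.

Hence $\log N^*=\Theta(pT\log L/r)$ for $r\ge p+2$. In particular, Lipschitz continuity alone cannot give a subexponential bound in our setting.

**Must the dynamics be deterministic?** Process noise that the sensor cannot resolve can conceal the parameter.

**Theorem 5.** Let $K\ge128L$. There are one-parameter models with additive, bounded, i.i.d. process noise of known law, otherwise satisfying Assumptions 1–3, with the following property. Returning a policy with expected suboptimality at most $1/256$ on the terminal task, for every $\theta^*$, requires $2^{\Omega(T)}$ episodes.

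## 6 Related Work

Finite-sample guarantees for active identification of nonlinear systems are given by Mania et al. (2022), Sukhija et al. (2023) and Wagenmaker et al. (2023). These works observe the state exactly and regress one transition at a time. In that observation model, Musavi et al. (2024) show that passive excitation estimates the parameters of systems with analytic features. Kakade et al. (2020) and Flynn et al. (2026) obtain regret polynomial in the horizon under Gaussian process noise. None of these results covers (2).

For analytic differential equations, Sontag (2002) shows that $2p+1$ generic experiments with exact measurements determine the input-output behaviour. Theorems 1 and 2 address the corresponding question for noisy state measurements. Likelihood-based estimation of chaotic systems is studied by Berliner (1991), and the irregularity of long-rollout losses by Ribeiro et al. (2020).

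Choosing experiments by disagreement is a long-standing idea (Seung et al., 1992), and it is widely used for learning dynamics (Pathak et al., 2019; Sancaktar et al., 2022). Gradually lengthening the prediction horizon is also a common heuristic. Our Lemmas 2 and 3 follow the least-squares and potential arguments of Russo and Van Roy (2013).

The closest mathematical idea comes from smooth dynamics. Yomdin (1987, 1991) showed that smoothness limits the complexity of orbits that remain close, with a defect proportional to $1/r$ for $C^r$ maps. For analytic maps, the local entropy at scale $\eta$ is $O(\log\log(1/\eta)/\log(1/\eta))$ (Burguet et al., 2015; Binyamini and Novikov, 2019). That principle motivates Lemma 1. Exploration requires a statement of a different form, namely one linear space that approximates the trajectories under all inputs, and our proof does not use those results. The concealment in Theorem 5 is inspired by the "pancake" distributions studied by Bruna et al. (2021).

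## 7 Conclusion

For deterministic analytic systems with noisy sensors, the worst-case cost of learning a globally accurate model is $4^{(1+o(1))Q}$ episodes. At fixed accuracy this is superpolynomial in the horizon, but smaller than every exponential. Maximizing rollout disagreement over a growing horizon attains it.

The result treats the number of parameters as fixed, and it does not cover infinite-dimensional kernel classes. We leave open whether ProEx can be implemented in subexponential time, and whether typical systems are much easier than the worst case.

## A Proofs for Section 4

### A.1 Proof of Lemma 1

We use Bernstein's estimate: a function that is holomorphic and bounded by $B$ inside the Bernstein ellipse of parameter $\varrho$ has $j$-th Chebyshev coefficient at most $2B\varrho^{-j}$ in modulus (Trefethen, 2013, Theorem 8.1). For $\varrho=1+1/K$, this ellipse lies within $1/K$ of $[-1,1]$. Apply the estimate in each of $p$ variables and sum the tail. Truncating the tensor Chebyshev series to degree $n$ then gives an error on $\Theta$ of at most

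$$2^pB\,p\,\varrho^{-n}(1-1/\varrho)^{-p}\le C_0Be^{-n/(2K)}. \tag{5}$$

We prove (4) by induction on $t$. It is trivial for $t=0$. Assume it for some $t<\tau$ and fix $n\ge\nu_{t+1}\ge1$. Write $q=q_t$, $\eta=\eta_t$ and $\alpha=(\nu_t/n)^q$.

Expand $G_t=\sum_{m\ge0}F_m$, where $F_m(\theta,h)$ is homogeneous of degree $m$ in $h$. Cauchy's estimate gives

$$\|F_m(\theta,h)\|\le2K(K\|h\|)^m \tag{6}$$

for all complex $h$ and all $\theta$ within $1/K$ of $\Theta$. A second application, on discs of radius $2\eta$, gives

$$\|F_m(\theta,h)-F_m(\theta,h')\|\le4K^2(4K\eta)^{m-1}\|h-h'\|\qquad(\|h\|,\|h'\|\le2\eta). \tag{7}$$

We use a different approximation of $e_t$ in each term. For $m\ge1$, choose a polynomial $P_m$ of degree at most $tDn/m$ with

$$\|e_t-P_m\|_S\le\min\{\eta,\ m^q\alpha\}.$$

If $m^q\alpha\ge\eta$, take $P_m=0$. Otherwise $n/m\ge\nu_t$, and the induction hypothesis supplies $P_m$. Only finitely many $P_m$ are nonzero, and all satisfy $\|P_m\|_S\le2\eta$. Put $P_0=0$.

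Let $\tilde F_m$ be the Chebyshev truncation of $F_m$ to degree $Dn$ in $\theta$. It is still homogeneous of degree $m$ in $h$. Therefore

$$P(\theta)=\sum_{m\ge0}\tilde F_m(\theta,P_m(\theta))$$

is a polynomial of degree at most $(t+1)Dn$. Its distance from $e_{t+1}$ on $S$ has three contributions.

1. Replacing $e_t$ by $P_1$ in $F_1$ costs at most $L\alpha$.
2. By (3), (7) and $m\le2^{m-1}$, replacing $e_t$ by $P_m$ in all higher terms costs at most
$$4K^2\alpha\sum_{m\ge2}(4K\eta2^q)^{m-1}=4K^2\alpha\sum_{m\ge2}(16K^2T)^{1-m}\le\frac{\alpha}{2T}.$$
3. By (5), (6) and $2K\eta\le1/2$, replacing every $F_m$ by $\tilde F_m$ costs at most
$$4KC_0e^{-Dn/(2K)}\le\frac{e^{-q_0n}}{2T}\le\frac{n^{-q_0}}{2T}\le\frac{\alpha}{2T}.$$

The total is at most $(L+1/T)\alpha=(\nu_{t+1}/n)^{q_t}\le(\nu_{t+1}/n)^{q_{t+1}}$. ∎

### A.2 Analyzing one stage of ProEx

Let $\bar\theta\in\hat\Theta$ be nearest to $\theta^*$, and put $e_t(\theta,\mathbf u)=x_t(\theta,\mathbf u)-x_t(\bar\theta,\mathbf u)$.

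The map $f_t$ is $2K^2$-Lipschitz in $(\theta,x)$ on $\Theta\times\mathcal X$. At distances up to $1/K$ this is Schwarz's lemma, and at larger distances it follows from $\|f_t\|\le K$. By the choice of the grid,

$$\|x_t(\bar\theta,\mathbf u)-x_t(\theta^*,\mathbf u)\|\le\xi\qquad\text{for all }t,\mathbf u. \tag{8}$$

**Lemma 2 (Confidence sets).** With probability at least $1-\delta$, the parameter $\bar\theta$ is never deleted, and for every $n$, each $\theta$ surviving episode $n$ satisfies

$$Z_n(\theta):=\sum_{i\le n}\sum_t\|e_t(\theta,\mathbf u_i)\|_2^2\le4\beta.$$

*Proof.* Let $Y_n(\theta)=\sum_{i\le n}\sum_t\langle e_t(\theta,\mathbf u_i),v_{i,t}\rangle$. By Assumption 3, $\exp(\lambda Y_n-\lambda^2\sigma^2Z_n/2)$ is a supermartingale. Take $\lambda=1/(4\sigma^2)$. Ville's inequality and a union bound show that, with probability at least $1-\delta$, for all $n$ and all $\theta\in\hat\Theta$,

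$$2Y_n(\theta)\le Z_n(\theta)/4+8\sigma^2\ln(|\hat\Theta|/\delta).$$

In the expansion of $\mathcal L_n(\theta)-\mathcal L_n(\bar\theta)$, the cross term with the grid error (8) is at most $Z_n(\theta)/4+4NTd_x\xi^2=Z_n(\theta)/4+1$ in absolute value. Hence

$$\mathcal L_n(\theta)-\mathcal L_n(\bar\theta)\ge Z_n(\theta)/2-\beta.$$

Both claims follow from the deletion rule. ∎

We work on this event from now on and write $\mu=M/\beta$.

**Lemma 3 (Progress in one stage).** Let $S$ be the ensemble at the start of stage $t$, and suppose $\mu\ge1$. Suppose that one linear space of functions on $S$, of dimension at most $R\ge1$, approximates every coordinate of every $e_t(\cdot,\mathbf u)$ to within $\mu^{-1/2}$. If $\eta\in(0,1]$ and

$$\mu>1408\,R\,\eta^{-2}\ln(1+4R\mu), \tag{9}$$

then $\|e_t(\theta,\mathbf u)\|\le\eta$ for all $\mathbf u$ and all $\theta$ that survive the stage.

*Proof.* Suppose not. Since $\bar\theta$ also survives, the largest disagreement exceeds $\eta$ throughout the stage. The input chosen in its $i$-th episode therefore has disagreement above $\eta/2$. So some coordinate $g_i$ of $e_t$ under that input, and some $\theta_i$ alive before that episode, satisfy $|g_i(\theta_i)|>\eta/4$. Lemma 2 gives $\sum_{k<i}g_k(\theta_i)^2\le4\beta$.

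Let $P_i$ approximate $g_i$. By (9), $\mu^{-1/2}\le\eta/8$. Thus

$$\|P_i\|_S\le2,\qquad |P_i(\theta_i)|\ge\eta/8,\qquad \sum_{k<i}P_k(\theta_i)^2\le8\beta+2M/\mu=10\beta.$$

Choose interpolation points in $S$ that maximize the absolute determinant of a basis of the space. By Cramer's rule, the associated Lagrange functions are bounded by 1 on $S$. Padding with zeros if necessary, we can write $P_i(\theta)=\langle a_i,\psi(\theta)\rangle$ in $\mathbb R^R$, with $\|\psi(\theta)\|\le1$ and $\|a_i\|\le2$.

Set $V_i=(\beta/R)I+\sum_{k<i}a_ka_k^\top$. Then $\psi(\theta_i)^\top V_i\psi(\theta_i)\le11\beta$, and Cauchy–Schwarz gives $a_i^\top V_i^{-1}a_i\ge\eta^2/(704\beta)$. The matrix determinant lemma and the arithmetic-geometric mean inequality yield

$$\frac{M\eta^2}{1408\beta}\le\sum_{i=1}^M\ln(1+a_i^\top V_i^{-1}a_i)=\ln\frac{\det V_{M+1}}{\det V_1}\le R\ln(1+4R\mu).$$

This contradicts (9). ∎

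### A.3 Proof of Theorem 1

Note that $Q\ge1$ and $T=O(Q^2)$. Also $\beta=O(T+\ln N+\ln(d_x/\delta))$. For any prescribed constant $C'$, a large enough $C$ in the theorem therefore ensures

$$\log_4\mu\ge Q+C'Q^{1/3}. \tag{10}$$

With $\ell$ as in Lemma 1, choose

$$b=\max\{\log_2(1/\epsilon),\,Q^{2/3},\,p\},\qquad q_t=\sqrt{b^2+p\ell(T-t)}.$$

Define $\eta_t$, $\nu_t$ and $D$ by the formulas of that lemma, for all $t\le T$. We have

$$q_t-q_{t+1}=\frac{p\ell}{q_t+q_{t+1}}\ge\frac{p\ell}{2q_t}.$$

Summing over time gives

$$\nu_t^p\,4^{q_t}\le4^{q_0}. \tag{11}$$

We show by induction that every survivor of stage $t$ satisfies $\|e_s(\theta,\mathbf u)\|\le\eta_s$ for all $\mathbf u$ and $s\le t$. This holds for $t=0$.

Let $S$ be the ensemble at the start of stage $t$. For each $\mathbf u$, apply Lemma 1 with $\tau=t$ to

$$G_s(\theta,h)=f_s\big(\theta,x_s(\bar\theta,\mathbf u)+h,u_s\big)-x_{s+1}(\bar\theta,\mathbf u). \tag{12}$$

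Take $n=\nu_t\mu^{1/(2b)}$. Since $q_t\ge b$, polynomials of degree $tDn$ approximate every $e_t(\cdot,\mathbf u)$ on $S$ to within $\mu^{-1/2}$. They form a space of dimension $R\le(2TDn)^p$. By (11),

$$R\eta_t^{-2}\le\Gamma\mu^{p/(2b)},\qquad \Gamma:=(2TD)^p(64K^3T)^2\,4^{q_0}.$$

It remains to check (9). Since $\ell T\le T\log_2L+2$, we have $q_0^2\le Q^2+Q^{4/3}+p^2+2p$. Hence $D=O(Q)$ and $\log_4\Gamma\le Q+O(Q^{1/3})$.

Put $z=\log_4\mu$. For large $C'$ we have $\mu\ge\Gamma$, and (9) then follows from

$$z\Big(1-\frac p{2b}\Big)>\log_4\Gamma+\log_4z+O(1).$$

Now $p/(2b)\le\min\{1/2,\ pQ^{-2/3}/2\}$. The left side is thus at least $Q-pQ^{1/3}/2+(z-Q)/2$, and (10) gives the inequality for large $C'$. Lemma 3 completes the induction.

Finally, $\eta_t\le2^{-b}/64\le\epsilon/64$. Also $\xi\le\epsilon/2$, because $N\ge\epsilon^{-2}$. By (8), every final survivor is $\epsilon$-accurate. ∎

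### A.4 Proof of Theorem 2

We use a standard change of measure.

**Lemma 4 (Comparison with pure noise).** Suppose a prior on $\theta$ satisfies, for every fixed $\mathbf u$ and every $t$,

$$\mathbb E_\theta\|x_t(\theta,\mathbf u)\|_2^2\le\zeta,\qquad \Pr\nolimits_\theta(\mathbf u\text{ is }4\epsilon\text{-optimal})\le1/2.$$

Then finding a $4\epsilon$-optimal input with probability at least $3/4$ requires $N\ge\sigma^2/(4T\zeta)$.

*Proof.* Let $\mathbb P_\theta$ be the law of the interaction under $\theta$, and let $\mathbb P_0$ be its law when the sensor returns pure noise. Under $\mathbb P_0$, the inputs and the output are independent of $\theta$. The average success probability is then at most $1/2$, and the chain rule gives

$$\mathbb E_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le NT\zeta/(2\sigma^2).$$

Success probability $3/4$ requires average total variation at least $1/4$. By Pinsker's and Jensen's inequalities, the average divergence is then at least $1/8$. ∎

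**The system.** Let $\mathcal U=[-1,1]^p$, $x_0=0$, and

$$b=\log_2\frac1{8\epsilon},\qquad k=\lceil\sqrt Q\rceil+2,\qquad s=\frac{p(k-2)}2.$$

Here $b\ge3$ and $k\ge5$. For an integer $I$ chosen below, put $a_i=b+(I-i)s$ for $0\le i\le I$. Write the state as $x=(A,B_1,\dots,B_p)$. The first transition is

$$x_1=2^{-a_0}\big(1,\ (\theta-u_0)/2\big).$$

All later transitions ignore $\theta$ and the input. Each is one of three maps:

- a *doubling gate*, $(A,(B_l)_l)\mapsto(A^2,(2B_l^2-A^2)_l)$;
- a *filter gate* with index $l$, $x\mapsto B_l\,x$;
- a *gain*, $x\mapsto\lambda x$ with $1\le\lambda\le L$.

Define $\varphi_l\in[0,\pi]$ by $\cos\varphi_l=(\theta_l-u_{0,l})/2$. After $j$ doubling gates, the state has the form

$$x=\kappa\,\Psi\cdot\big(1,\cos(2^j\varphi_1),\dots,\cos(2^j\varphi_p)\big),$$

where $\kappa$ is a deterministic amplitude and initially $\Psi=1$. Every gate squares both $\kappa$ and $\Psi$. A filter then also multiplies $\Psi$ by $\cos(2^j\varphi_l)$. A gain changes only $\kappa$. In particular, $|\Psi|$ never increases.

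The system runs $I$ blocks. Each consists of $k$ doubling gates followed by one filter for each index. After every gate in block $i$, the fewest possible gains raise $\kappa$ to exactly $2^{-a_i}$. After block $I$, the state is held constant, with amplitude $2^{-b}=8\epsilon$.

All states lie in $\mathcal X=[-1/8,1/8]^{p+1}$. On this set, the gates have Jacobian norm at most $3/4$. On its complex $1/K$-neighbourhood, all transitions are bounded by $L$. Assumptions 1 and 2 therefore hold.

**Its duration.** The total gain after a gate in block $i$ is at most $2^{2a_{i-1}-a_i}=2^{a_i+2s}$. The construction thus takes

$$T_I\le1+(k+p)\sum_{i=1}^I\Big(2+\frac{a_i+2s}{\log_2L}\Big)$$

steps. We have $\sum_{i=1}^Ia_i\le(a_0^2-b^2)/(2s)$ and $p(k+p)/(2s)=1+O(Q^{-1/2})$. If $a_0\le Q$, then also $(k+p)I=O(Q)$, and so

$$pT_I\log_2L\le a_0^2-b^2+O(Q^{3/2}).$$

On the other hand, $pT\log_2L=Q^2-(b+3)^2\ge Q^2-b^2-6Q$. Consequently, there is a constant $C_1$ such that $T_I\le T$ whenever $a_0\le Q-C_1\sqrt Q$.

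Suppose first that $b+5s\le Q-C_1\sqrt Q$. Choose the largest $I$ with $a_0\le Q-C_1\sqrt Q$. Then $I\ge5$ and $a_0\ge Q-O(\sqrt Q)$.

**Its visibility.** Let $\theta$ be uniform on $\Theta$ and fix the input. We claim that, at all times after block $i\ge0$ has finished,

$$\mathbb E_\theta\Psi^2\le4^{\,p-s(i-3)}. \tag{13}$$

This is trivial for $i\le3$. For larger $i$, note that the variables $\varphi_l/\pi$ are independent and have densities at most $\pi$ on $[0,1]$. At the cost of a factor $\pi^p\le4^p$, we may take them to be uniform. Their digits in base $2^k$ are then independent and uniform.

Block $j$ contributes the factor $\cos(2^{jk}\varphi_l)$ to $\Psi$. Unless digit $j+1$ of $\varphi_l/\pi$ equals $0$ or $2^k-1$, this factor has modulus at most

$$\cos(\pi2^{-k})\le\exp(-4^{-k}).$$

If $j\le i-3$, the factor has since been squared at least $3k$ times. It is then at most $\exp(-2^k)\le2^{-k}$ outside those two digit values. Each such factor is therefore bounded by a function of its own digit with mean at most $3\cdot2^{-k}\le2^{-(k-2)}$. Multiplying over the $p(i-3)$ factors proves (13).

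During block $i$, we have $\kappa\le2^{-a_i}$, and (13) applies with $i-1$. Since $a_i=a_0-is$,

$$\mathbb E_\theta\|x_t\|_2^2\le(p+1)\,4^{\,p+4s-a_0}\le4^{-Q+O(\sqrt Q)}.$$

The same bound holds before the first block and after the last.

**The task.** If $u_0=\theta$, then every $\varphi_l=\pi/2$ and every filter factor equals 1. The optimal value is therefore $8\epsilon$, and a $4\epsilon$-optimal input must have final $\Psi\ge1/2$. By (13) and Markov's inequality, a fixed input achieves this with probability at most $4^{1+p-2s}\le1/4$. Lemma 4 and $T=O(Q^2)$ give $N\ge4^{Q-O(\sqrt Q)}$.

In the remaining case, $b\ge Q-O(\sqrt Q)$. Use instead the scalar system $x_1=8\epsilon\,\theta_1u_{0,1}$, held constant afterwards, with $\theta_1$ uniform on $\{-1,1\}$. No input is $4\epsilon$-optimal for both signs. Lemma 4 with $\zeta=4^{-b}$ gives the same bound.

Finally, maximizing an $\epsilon$-accurate prediction to within $\epsilon$ gives a $3\epsilon$-optimal input. The lower bound thus also applies to prediction. ∎

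## B Proofs for Section 5

### B.1 Proof of Theorem 3

Let $\mathcal U=[-1,1]$, $x_0=0$ and $\chi(z)=z/(2\sqrt{1+z^2})$. Define

$$x_1=\chi(\theta-u_0),\qquad x_{t+1}=\frac{Lx_t}{\sqrt{1+4(L^2-1)x_t^2}}.$$

Then $x_t=\chi(L^{t-1}(\theta-u_0))\in[-1/2,1/2]$. The second map has derivative at most $L$. For imaginary parts up to $1/(4L)$, both radicands have real part at least $3/4$. Assumptions 1 and 2 follow.

Put $\Delta=L^{1-T}$ and $\rho=1/(8N)$. If $\rho<2\Delta$, the claimed bound already holds, so assume $\rho\ge2\Delta$. By averaging over $\theta\in[-1,0]$, we find a $\theta$ such that, with probability at least $3/4$, the first inputs of all $N$ episodes are at distance at least $\rho$ from $\theta$.

For every $\lambda>0$ we have $|\frac d{dz}\chi(\lambda z)|\le1/(2|z|)$. On the event above, the states under $\theta$ and $\theta+\Delta$ therefore differ by at most $\Delta/\rho$. The total variation between the two laws of the data is at most

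$$\frac14+\frac{\sqrt{NT}\,\Delta}{2\sigma\rho}.$$

Under the input $u_0=\theta$, the two final states differ by $\chi(1)>2\epsilon$. No predictor is accurate for both parameters, so the total variation must be at least $1/2$. This gives $N^{3/2}\ge\sigma L^{T-1}/(16\sqrt T)$. ∎

### B.2 Proof of Theorem 4

**Lower bound.** Take a smooth bump $\psi:\mathbb R^p\to[0,1]$ supported in $[-1,1]^p$, with $\psi(0)=1$. Let $\mathcal U=[-1,1]^p$, $x_0=0$, $w=C_\psi L^{(1-T)/r}$ and

$$x_1=8\epsilon L^{1-T}\psi\big((\theta-u_0)/w\big),\qquad x_{t+1}=Lx_t.$$

For a large enough constant $C_\psi$ and all large $T$, this is a $C^r$ model with states in $[0,1/8]$. For uniform $\theta$, a fixed input produces a nonzero state with probability at most $w^p\le1/2$. Lemma 4 with $\zeta=w^p$ gives the claim.

**Upper bound.** The Lipschitz bound behind (8) still holds, so Lemmas 2 and 3 apply. Here $\mu=L^{\gamma T-o(T)}$. Define $\eta$ by

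$$3TK(2\eta)^rL^T=\tfrac12\mu^{-1/2}.$$

Then $\eta=L^{-(1+\gamma/2)T/r+o(T)}$. Our hypotheses give $(p+2)(1+\gamma/2)/r<\gamma$, so

$$\mu\,\eta^{p+2}\ \text{ grows exponentially in }T. \tag{14}$$

In particular, $\mu^{-1/2}\le\eta$ for large $T$.

Suppose that, at the start of stage $t$, we have $\|e_s(\cdot,\mathbf u)\|_S\le\eta$ for all $\mathbf u$ and $s<t$. Partition $\Theta$ into $O(\eta^{-p})$ cubes of side at most $\eta$. Fix an input sequence and a cube with centre $c$. Let $\tilde G_s$ be the Taylor polynomial of (12) at $(c,0)$, of total degree $r-1$. Define $\tilde e_0=0$ and $\tilde e_{s+1}=\tilde G_s(\theta,\tilde e_s)$.

For $\theta$ in the cube and $\|h\|\le2\eta$, we have $\|G_s-\tilde G_s\|\le K(2\eta)^r$. Both maps have $h$-Jacobian at most $L+O(\eta)\le L+1/T$ there. Induction on $s\le t$ gives, on the part of $S$ in the cube,

$$\|e_s-\tilde e_s\|\le sK(2\eta)^r(L+1/T)^s\le\tfrac12\mu^{-1/2}.$$

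In particular, $\|\tilde e_s\|\le2\eta$ for $s<t$.

The derivative bounds give $\|\tilde G_s\|\le2K+K(e^3-1)\le22K$ on $\Omega_{11K}$. Apply Lemma 1 to $\tilde e$ with $11K$ in place of $K$ and $L+1/T$ in place of $L$. Take all $q_s$ equal to the value $q$ that makes the threshold in (3) equal to $2\eta$. Then $q=\Theta(T)$, $\nu_t=O(1)$ and $D=O(T)$. With $n=\nu_t(2\sqrt\mu)^{1/q}=O(1)$, the lemma approximates $\tilde e_t$ to within $\mu^{-1/2}/2$ by a polynomial of degree $O(T^2)$.

Piecewise polynomials on this partition therefore approximate every $e_t(\cdot,\mathbf u)$ to within $\mu^{-1/2}$. Their dimension is $R=O(T^{2p}\eta^{-p})$. By (14), condition (9) holds for large $T$, and Lemma 3 advances the induction. The final error is at most $\eta+\xi\le\epsilon$. ∎

### B.3 Proof of Theorem 5

Let $m=2^n$, $\mathcal U=[-1,1]$ and $x_0=0$, and write the state as $(A,B,C)$. The last two coordinates of every $f_t$ are zero. The process noise is $(0,\omega,\omega')/(8m)$, where $\omega$ is uniform on $\{0,1/m,\dots,(m-1)/m\}$ and $\omega'$ is independent and uniform on $[0,1]$. Set $A_1=0$ and

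$$A_2=\frac{B_1+\lambda C_1}2=\frac Z{16m},\qquad \lambda=\frac{\theta-u_1}{2\sqrt m},\qquad Z=\omega+\lambda\omega',$$

where $\omega,\omega'$ come from the first transition.

Next, gains multiply $A$ by $m$, and the system applies $A\mapsto\cos(32\pi A)/128$. It then applies $A\mapsto2A^2-128^{-2}$, followed by gains with product 128, a total of $n$ times. Holding the result constant gives

$$A_T=\cos(2\pi mZ)/128.$$

This takes $O(n)$ steps, so we may choose $n=\Theta(T)$. All states lie in $[-1/8,1/8]^3$, and each of these maps satisfies Assumptions 1 and 2 there. The input $u_1=\theta$ gives $Z=\omega$ and attains the optimal value $1/128$.

Treat the execution of the returned policy as episode $N+1$. We modify the interaction in two steps.

First, replace the sensor readings of $B$ and $C$ by pure noise. This changes its law by $O((N+1)T/m)$ in total variation. It also makes $u_1$ independent of the current $(\omega,\omega')$.

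Second, replace $Z$ in each episode by an independent uniform variable on $[0,1]$. For fixed $\lambda\ne0$, counting lattice points shows that $Z$ has density at least $1-1/(m|\lambda|)$ on a subinterval of $[0,1]$ of length $1-|\lambda|$. One replacement therefore costs at most

$$\min\{1,\ |\lambda|+1/(m|\lambda|)\}.$$

By coupling the episodes successively, the total cost is at most the expected sum of these terms under the fully modified law. That law does not depend on $\theta$. For uniform $\theta$, we have $|\theta-u_1|\ge m^{-1/4}$ with probability at least $1-m^{-1/4}$. Each term thus has mean $O(m^{-1/4})$.

Under the modified law, $\mathbb EA_T=0$. The returned policy therefore has expected value $O((N+1)Tm^{-1/4})$, averaged over $\theta$. Reaching $1/256$ requires $N=2^{\Omega(T)}$. ∎
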